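# Set-Valued Minty Variational Inequalities with Bounded Noncompact Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crespi, Ginchev and Rocca proved that a lower semicontinuous set-valued function with convex, weakly compact values increases along the rays issuing from any solution of its Minty variational inequality. We determine when weak compactness can be removed. The image space is a Banach space ordered by a closed convex cone $C$ other than the whole space, the values are closed, bounded and convex, and radial lower semicontinuity is retained. Then increase along rays holds for all such functions if and only if the bounded subsets of $C$ are relatively weakly compact. It holds up to closure if and only if every bounded monotone sequence has a weak cluster point. Without convexity of the values, the same two criteria are exact with the norm topology in place of the weak one. For the positive cone of a Banach lattice, the criteria single out the reflexive spaces, the spaces not containing $c_0$, and the finite-dimensional spaces. Whenever a criterion fails we construct a Lipschitz counterexample on $[0,1]$, with convex graph in the convex case.

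*Mathematics Subject Classification:* 49J40, 49J53, 46B10, 46B40, 90C29.

*Keywords:* Minty variational inequalities, set-valued optimization, increasing-along-rays property, fully regular cones, reflexive cones.

## 1. Introduction

A Minty variational inequality (VI) of differential type requires that, from every feasible point, the objective does not grow to first order towards a given point $x^0$. For a lower semicontinuous (l.s.c.) scalar function, this is equivalent to increase along the rays issuing from $x^0$ (the IAR property), see [7, 18]. Vector functions are treated in [8].

In [9] Crespi, Ginchev and Rocca posed a Minty VI for a set-valued function (svf) $F$, using the Dini derivative at the points of its graph. They showed that a solution $x^0$ yields the IAR property. Consequently $x^0$ is a *set a-minimizer*, and it gives a *point a-minimizer* when $F(x^0)$ is a singleton. Their proof tests the VI at a point where a positive functional attains its minimum on $F(x)$. This is why the values are assumed convex and weakly compact.

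Later work [10, 11, 12] admits noncompact values by changing the derivative, either through scalarization or through a difference operation in a lattice of sets. In [10, Remark 3.5] the new derivative is identified with the old one, half-space by half-space, at support points. These results do not say what the VI of [9] implies when support points are missing.

We answer this question for closed bounded values in a Banach space $Y$, keeping a radial l.s.c. assumption. The table gives the necessary and sufficient condition on the ordering cone $C\ne Y$ for each conclusion to hold for all such functions. Here $B$ is the closed unit ball.

| Values of $F$ | IAR up to closure; point a-minimizers | IAR; set a-minimizers |
|---|---|---|
| closed, bounded, convex | bounded monotone sequences have weak cluster points | $C\cap B$ is weakly compact |
| closed, bounded | bounded monotone sequences have norm cluster points | $C\cap B$ is norm compact |

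Thus the two kinds of minimizers distinguished in [9] lead to different classes of cones. In $L^1(0,1)$ the conclusion on point minimizers needs neither compactness nor convexity, while the conclusion on set minimizers fails. In $c_0$, $C[0,1]$ and $L^\infty(0,1)$ both fail, even for Lipschitz functions with convex graph. To our knowledge the four characterizations are new.

The VI can be read as a tangency condition of viability theory [2], where the distinction between approximate and exact conclusions in infinite dimensions is familiar [6]. Here the set $-C$ of velocities is in general unbounded, and $F$ need not be locally bounded or have a closed graph. Our positive results come from a nested-set argument in the tradition of Bishop–Phelps [3], Ekeland [14] and Brézis–Browder [4], adapted to these difficulties. The convex counterexamples use the weak compactness criteria of James [15, 16].

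Sec. 2 states the results. Sec. 3 proves a mean value inequality. Secs. 4 and 5 apply it to point and set a-minimizers and construct the counterexamples. Sec. 6 treats particular spaces and shows that neither boundedness of the values nor the Banach space setting can simply be omitted.

## 2. Notation and Setting

Throughout, $K$ is a convex subset of a real linear space and $x^0\in K$. Except in Example 6.3, $Y$ is a real Banach space with closed unit ball $B$. The cone $C\ne Y$ is closed and convex, not necessarily pointed, and $C'=\{\xi\in Y^*\mid \langle\xi,c\rangle\ge0,\ c\in C\}$. A sequence $(z_n)$ is *decreasing* if $z_n-z_{n+1}\in C$ for all $n$. "Bounded" means norm bounded, and "Lipschitz" for a svf refers to the Hausdorff distance.

Let $F:K\rightsquigarrow Y$ have nonempty values. For $y\in F(x)$, the Dini derivative $F'(x,y;u)$ consists of all norm limits of sequences $(y_n-y)/h_n$ with $h_n\to0^+$ and $y_n\in F(x+h_nu)$. The point $x^0$ solves the set-valued Minty VI if
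$$F'(x,y;x^0-x)\cap(-C)\ne\emptyset,\qquad x\in K,\ y\in F(x).\tag{1}$$
At $x=x^0$ this holds trivially. For $K=[0,1]$ and $x^0=0$, it therefore means that $F'(t,y;-1)$ meets $-C$ for all $t\in(0,1]$ and $y\in F(t)$.

For $x\in K$ put $x_t=x^0+t(x-x^0)$. We write $F\in\mathrm{IAR}^+(K,x^0)$ if
$$F(x_t)\subset F(x_s)+C,\qquad x\in K,\ 0\le s<t\le1.$$
We write $F\in\overline{\mathrm{IAR}}{}^+(K,x^0)$ if this holds with $\operatorname{cl}(F(x_s)+C)$ on the right. The second property is monotonicity for the order used in [10].

As in [9], $x^0$ is a *set a-minimizer* if $F(K)\subset F(x^0)+C$. A pair $(x^0,y^0)$ with $y^0\in F(x^0)$ is a *point a-minimizer* if $F(K)\subset y^0+C$, and a *point w-minimizer* if $F(K)\cap(y^0-\operatorname{int}C)=\emptyset$. Put $\varphi_\xi(x)=\inf\langle\xi,F(x)\rangle$. The following result holds also in locally convex spaces.

**Theorem 2.1.** [9, Theorem 2.2] *Let $F$ have convex, weakly compact values, and let $\varphi_\xi$ be l.s.c. for every $\xi\in C'$. If $x^0$ solves (1), then $F\in\mathrm{IAR}^+(K,x^0)$. In particular $x^0$ is a set a-minimizer, and $(x^0,y^0)$ is a point a-minimizer if $F(x^0)=\{y^0\}$.*

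Weak compactness cannot just be deleted.

*Example 2.1.* Let $Y=c_0$ with its positive cone and unit vectors $e_k$. For $t\in[0,1]$ put
$$F(t)=\Big\{y\in c_0\ \Big|\ y_1\le y_k\le0\ \text{ for all }k,\quad -2y_1+\sum_{k\ge1}2^{-k}y_k=t\Big\}.$$
The graph is closed and convex. Each $y\in F(t)$ satisfies $-t\le y_1\le-t/2$, so the values are bounded and $F(0)=\{0\}$. If $t>0$ and $y\in F(t)$, then $y_k>y_1$ for some $k$, and $y-2^khe_k\in F(t-h)$ for small $h>0$. Hence $x^0=0$ solves (1). Nevertheless $F(t)\subset-C\setminus\{0\}$ for every $t>0$.

To treat convex and nonconvex values together, let $\tau$ be either the weak or the norm topology of $Y$. We call $F$ *$\tau$-admissible at $x^0$* if its values are bounded and $\tau$-closed, and
$$t\mapsto d\big(y,F(x_t)+C\big)\ \text{ is l.s.c. on }[0,1]\qquad\text{for all }x\in K,\ y\in Y.\tag{2}$$
Every Lipschitz svf on $[0,1]$ satisfies (2). For convex values, separation gives
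$$d(y,F(x)+C)=\sup\{\varphi_\xi(x)-\langle\xi,y\rangle\mid\xi\in C',\ \|\xi\|\le1\}.$$
So a svf with closed bounded convex values is weakly admissible whenever the functions $t\mapsto\varphi_\xi(x_t)$, $\xi\in C'$, are l.s.c. In particular, (2) asks for no more continuity than Theorem 2.1.

We call $C$ *$\tau$-fully regular* if every bounded decreasing sequence has a $\tau$-cluster point. For a pointed cone and the norm topology, this is full regularity in the sense of Krasnosel'skii [17]. Cones for which $C\cap B$ is weakly compact, or norm compact, are called *reflexive*, or *strongly reflexive*, in [5].

In the two main theorems, statements (b) and (c) range over all $K$, $x^0$ and $F$.

**Theorem 2.2.** *Let $Y$ be a Banach space, $C\ne Y$ a closed convex cone, and $\tau$ the weak or the norm topology. The following are equivalent.*

(a) *$C$ is $\tau$-fully regular.*

(b) *If $F$ is $\tau$-admissible at a solution $x^0$ of (1), then $F\in\overline{\mathrm{IAR}}{}^+(K,x^0)$.*

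(c) *If $F$ is $\tau$-admissible at a solution $x^0$ of (1) and $F(x^0)=\{y^0\}$, then $(x^0,y^0)$ is a point a-minimizer.*

*If (a) fails, then (c) fails for a Lipschitz svf on $[0,1]$ with $x^0=0$. For the weak topology this svf can be chosen with closed convex graph.*

**Theorem 2.3.** *For $Y$, $C$ and $\tau$ as in Theorem 2.2, the following are equivalent.*

(a) *$C\cap B$ is $\tau$-compact.*

(b) *If $F$ is $\tau$-admissible at a solution $x^0$ of (1), then $F\in\mathrm{IAR}^+(K,x^0)$.*

(c) *If $F$ is $\tau$-admissible at a solution $x^0$ of (1), then $x^0$ is a set a-minimizer.*

*If (a) fails, then (c) fails for a Lipschitz svf on $[0,1]$ with $x^0=0$. For the weak topology this svf can be chosen with closed convex graph.*

The proofs are completed in Secs. 4 and 5.

*Remark 2.1.* For a Lipschitz svf with bounded values and convex graph, every $\varphi_\xi$ is Lipschitz and convex. The convex counterexamples therefore satisfy all hypotheses of Theorem 2.1 except weak compactness. They are also $*$-quasiconvex and $C$-quasiconvex in the sense of [9, Sec. 6].

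## 3. The Approach Through a Mean Value Inequality

Put
$$p(y)=d(y,-C),\qquad q(y)=\max\{p(y),p(-y)\}.$$
The function $p$ is sublinear and vanishes exactly on $-C$. The function $q$ is a seminorm with $q\le\|\cdot\|$, in general not equivalent to the norm. For $A\subset Y$ we have $d(y,A+C)=\inf_{a\in A}p(a-y)$.

**Lemma 3.1.** *Let $C$ be $\tau$-fully regular, and let $(y_n)$ be a bounded sequence with $\sum_np(y_{n+1}-y_n)<\infty$. Then $(y_n)$ has a $\tau$-cluster point $y$ such that $q(y_n-y)\to0$.*

*Proof.* Write $y_{n+1}-y_n=-c_n+b_n$ with $c_n\in C$ and $\sum\|b_n\|<\infty$. The sequence $z_n=y_n+\sum_{k\ge n}b_k$ is bounded and decreasing, and $\|z_n-y_n\|\to0$. Let $y$ be a $\tau$-cluster point of $(z_n)$, hence also of $(y_n)$.

The weakly closed set $z_n-C$ contains $z_m$ for all $m\ge n$, so it contains $y$. Thus $p(y-z_n)=0$. Given $\delta>0$, Mazur's theorem provides a convex combination $w$ of some $z_1,\dots,z_m$ with $\|w-y\|<\delta$. For $n\ge m$ we have $z_n-w\in-C$, whence $p(z_n-y)<\delta$. Therefore $q(z_n-y)\to0$, and so $q(y_n-y)\to0$. ■

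In the next theorem each value is bounded, but no common bound is assumed.

**Theorem 3.1.** *Let $C$ be $\tau$-fully regular. Let $G:[\alpha,\beta]\rightsquigarrow Y$ have nonempty, bounded, $\tau$-closed values, and let $t\mapsto d(y,G(t)+C)$ be l.s.c. for every $y\in Y$. Suppose that, for some $L\ge0$,*
$$\liminf_{s\to t^-}\frac{d(y,G(s)+C)}{t-s}\le L,\qquad t\in(\alpha,\beta],\ y\in G(t).\tag{3}$$
*Then $d(y,G(\alpha)+C)\le L(\beta-\alpha)$ for every $y\in G(\beta)$.*

*Proof.* Fix $M>L$ and let $\Gamma$ be the graph of $G$. For $u=(t,y)$ and $v=(s,z)$ in $\Gamma$ put
$$\kappa(u,v)=p(z-y)-M(t-s).$$
Then $\kappa(u,u)=0$ and $\kappa(u,w)\le\kappa(u,v)+\kappa(v,w)$. For $r>0$ define
$$S(u,r)=\{v=(s,z)\in\Gamma\mid s\le t,\ \kappa(u,v)<r\}.$$
Say that $(v,r')$ *refines* $(u,r)$ if
$$v\in S(u,r),\qquad 0<r'\le r/2,\qquad \kappa(u,v)+r'<r.$$
Refinement is transitive and implies $S(v,r')\subset S(u,r)$. For every $v\in S(u,r)$, the pair $(v,r')$ refines $(u,r)$ when $r'$ is small enough.

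*Step 1. Given $N\in\mathbb N$, every pair $(u,r)$ has a refinement $(u',r')$ such that*
$$q(z-z')\le2/N\quad\text{whenever }(s,z),(s',z')\in S(u',r')\text{ and }\|z\|,\|z'\|\le N.\tag{4}$$

Suppose not. Then for each refinement $(u',r')$, with $u'=(t',y')$, the set $S(u',r')$ contains a point $(s,z)$ with $\|z\|\le N$ and $q(z-y')>1/N$. Starting from $(u,r/2)$, we obtain successive refinements $((t_n,y_n),r_n)$ with $\|y_{n+1}\|\le N$ and $q(y_{n+1}-y_n)>1/N$. On the other hand,
$$\sum_np(y_{n+1}-y_n)\le M(\beta-\alpha)+\sum_nr_n<\infty.$$
This contradicts Lemma 3.1.

*Step 2. Construction of nested sets.* Fix $y_0\in G(\beta)$ and $r_0>0$, and put $u_0=(\beta,y_0)$. We define pairs $(u_n,r_n)$ inductively, writing $u_n=(t_n,y_n)$ and $S_n=S(u_n,r_n)$.

Given $(u_{n-1},r_{n-1})$, choose $v\in S_{n-1}$ whose first coordinate is within $1/n$ of the infimum of the first coordinates on $S_{n-1}$. Take a refinement $(v,r')$ and apply Step 1 to it with $N=n$. The resulting pair $(u_n,r_n)$ refines $(u_{n-1},r_{n-1})$ and satisfies (4) with $N=n$. Moreover,
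$$t_n-1/n\le s\le t_n\qquad\text{for all }(s,z)\in S_n.\tag{5}$$
The numbers $t_n$ decrease to some $\bar t\in[\alpha,\beta]$. With $\rho_n=\kappa(u_n,u_{n+1})+r_{n+1}$ we also have
$$\kappa(u_n,w)\le\rho_n<r_n\qquad\text{for all }w\in S_{n+1}.\tag{6}$$

*Step 3. The sets $S_n$ have a common point over $\bar t$.* For $m>n$, (6) gives
$$d(y_n,G(t_m)+C)\le p(y_m-y_n)\le\rho_n+M(t_n-t_m).$$
By lower semicontinuity, $d(y_n,G(\bar t)+C)\le\rho_n+M(t_n-\bar t)$. Since $\rho_n<r_n$, there is $a_n\in G(\bar t)$ with $(\bar t,a_n)\in S_n$.

The set $G(\bar t)$ is bounded. Hence (4) yields $q(a_m-a_n)\le2/n$ for all large $n$ and all $m\ge n$. Lemma 3.1 applies to the sequence $(a_{2^k})$. As $G(\bar t)$ is $\tau$-closed, it gives $a\in G(\bar t)$ with $q(a_{2^k}-a)\to0$. Put $w=(\bar t,a_{2^k})$ in (6) and let $k\to\infty$. We get $\kappa(u_n,(\bar t,a))\le\rho_n$, so $(\bar t,a)\in S_n$ for every $n$.

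*Step 4. Conclusion.* If $\bar t>\alpha$, then (3) gives $s<\bar t$ and $z\in G(s)$ with $p(z-a)<M(\bar t-s)$. By the triangle inequality for $\kappa$, the point $(s,z)$ belongs to every $S_n$. This contradicts (5).

Thus $\bar t=\alpha$, and $(\alpha,a)\in S_0$ gives
$$d(y_0,G(\alpha)+C)<r_0+M(\beta-\alpha).$$
Let $r_0\to0$ and $M\to L$. ■

The converse of Theorem 2.1 is false [9, Example 2.2]. We obtain an equivalence by relaxing (1) to
$$\liminf_{h\to0^+}\frac1h\,d\big(y,F(x+h(x^0-x))+C\big)=0,\qquad x\in K,\ y\in F(x).\tag{7}$$

**Corollary 3.1.** *Every solution of (1) solves (7). If $C$ is $\tau$-fully regular and $F$ is $\tau$-admissible at $x^0$, then $x^0$ solves (7) if and only if $F\in\overline{\mathrm{IAR}}{}^+(K,x^0)$.*

*Proof.* If $(y_n-y)/h_n$ converges to a point of $-C$, then $p(y_n-y)/h_n\to0$. This proves the first assertion.

Let $x^0$ solve (7), fix $x\in K$ and put $G(t)=F(x_t)$. Since $x_t+h(x^0-x_t)=x_{t-th}$, condition (3) holds with $L=0$ on every interval $[\alpha,\beta]\subset[0,1]$. Theorem 3.1 gives $G(\beta)\subset\operatorname{cl}(G(\alpha)+C)$. Conversely, if $F\in\overline{\mathrm{IAR}}{}^+(K,x^0)$, then the distance in (7) vanishes for all $h\in(0,1]$. ■

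## 4. Application to Point a-Minimizers

To complete the proof of Theorem 2.2, we turn a decreasing sequence without cluster points into a counterexample. The next lemma provides closed values. Part (i) is a standard consequence of James' construction in [16]; compare [5, Theorem 4.5]. Let $\Delta=\{\lambda\in\ell^1\mid\lambda_n\ge0,\ \sum\lambda_n=1\}$.

**Lemma 4.1.** *Let $(a_n)$ be a bounded sequence in $Y$.*

(i) *If it has no weak cluster point, it has a subsequence $(b_n)$ for which $\{\sum\lambda_nb_n\mid\lambda\in\Delta\}$ is closed.*

(ii) *If it has no norm cluster point, it has a subsequence $(b_n)$ for which the union of the segments $[b_n,b_{n+1}]$ is closed.*

*Proof.* (i) Let $a^{**}\in Y^{**}$ be a weak-$*$ cluster point of $(a_n)$. Then $a^{**}\notin Y$, so we can fix $0<\delta<d(a^{**},Y)$. For a finite-dimensional subspace $E\subset Y$, the norm of $a^{**}$ on $E^\perp$ equals $d(a^{**},E)>\delta$.

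We can therefore choose functionals $f_k\in Y^*$ and terms $b_k=a_{n_k}$ alternately. First take $f_k$ vanishing on $b_1,\dots,b_{k-1}$, with $\|f_k\|\le1$ and $a^{**}(f_k)>\delta$. Then take $n_k>n_{k-1}$ with $f_j(b_k)>\delta$ for all $j\le k$. Thus
$$f_k(b_n)=0\quad(n<k),\qquad f_k(b_n)>\delta\quad(n\ge k).$$
In particular, $f_k(y)\to0$ for every $y$ in the closed linear span of the $b_n$.

Suppose that $y^m=\sum_n\lambda_n^mb_n\to y$ with $\lambda^m\in\Delta$. We may assume that $\lambda^m\to\lambda$ coordinatewise. From $\delta\sum_{n\ge k}\lambda_n^m\le f_k(y^m)$ we get
$$0\le1-\sum_{n<k}\lambda_n\le f_k(y)/\delta.$$
Letting $k\to\infty$ shows that $\lambda\in\Delta$. Hence $\lambda^m\to\lambda$ in $\ell^1$ and $y=\sum\lambda_nb_n$.

(ii) The set $\{a_n\}$ is bounded but not totally bounded. So there is $\delta>0$ such that, for every finite-dimensional subspace $E$, we have $d(a_n,E)>\delta$ for infinitely many $n$. Choose a subsequence with $d(b_n,E_{n-1})>\delta$, where $E_n=\operatorname{span}\{b_1,\dots,b_n\}$ and $E_0=\{0\}$.

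Let $R=\sup\|b_n\|$. For $z=(1-\mu)b_n+\mu b_{n+1}$ with $0\le\mu\le1$,
$$d(z,E_{n-1})\ge\max\{\mu\delta,\ \delta-2R\mu\}\ge\frac{\delta^2}{\delta+2R}.$$
Segments whose indices differ by at least two are therefore uniformly separated, and the union is closed. ■

The following proposition shows that, without full regularity, (1) is compatible with first-order behaviour at $x^0$ arbitrarily close to any prescribed direction.

**Proposition 4.1.** *Suppose that $C$ is not $\tau$-fully regular. For every $v\in Y$ and $\rho>0$ there is a nonempty closed set $A\subset v+\rho B$ such that $x^0=0$ solves (1) for*
$$F(t)=tA,\qquad t\in[0,1].$$
*If $\tau$ is the weak topology, $A$ can be chosen convex.*

*Proof.* Take a bounded decreasing sequence $(z_n)$ with no $\tau$-cluster point. After a positive scaling and a translation, $z_n\in v+(\rho/2)B$. Choose $\theta_n>0$ strictly increasing to $1$ so that $a_n=\theta_nz_n\in v+\rho B$. Since $\|a_n-z_n\|\to0$, the sequence $(a_n)$ has no $\tau$-cluster point either.

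All these properties pass to subsequences. By Lemma 4.1 we may therefore assume that the set
$$A=\Big\{\sum\lambda_na_n\ \Big|\ \lambda\in\Delta\Big\}\quad(\tau\text{ weak}),\qquad A=\bigcup_n[a_n,a_{n+1}]\quad(\tau\text{ norm})$$
is closed. We claim that for every $a\in A$ there are $a'\in A$ and $\gamma\in(0,1)$ with
$$[a,a']\subset A,\qquad\gamma a'-a\in-C.\tag{8}$$

In the weak case, write $a=\sum\lambda_na_n$ and put
$$\gamma=\sum\lambda_n\frac{\theta_n}{\theta_{n+1}},\qquad a'=\frac1\gamma\sum\lambda_n\frac{\theta_n}{\theta_{n+1}}\,a_{n+1}.$$
Then $\gamma a'-a=\sum\lambda_n\theta_n(z_{n+1}-z_n)\in-C$.

In the norm case, write $a=(1-\lambda)a_n+\lambda a_{n+1}$ with $0\le\lambda<1$. Put $a'=a_{n+1}$ and $\gamma=(1-\lambda)\theta_n/\theta_{n+1}+\lambda$. Then $\gamma a'-a=(1-\lambda)\theta_n(z_{n+1}-z_n)\in-C$. This proves (8).

Now let $t>0$ and $y=ta\in F(t)$. Since $[a,a']\subset A$, the segment from $(t,ta)$ to $(\gamma t,\gamma ta')$ lies in the graph of $F$. Hence
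$$\frac{\gamma a'-a}{1-\gamma}\in F'(t,y;-1)\cap(-C).\qquad■$$

*Proof of Theorem 2.2.* Corollary 3.1 gives (a)⇒(b). Since $y^0+C$ is closed, (b) implies (c).

Suppose that (a) fails. As $C\ne Y$, there is $\xi\in C'$ with $\|\xi\|=1$. Choose $v$ with $\langle\xi,v\rangle<0$, and apply Proposition 4.1 with $\rho<-\langle\xi,v\rangle$. The svf $F(t)=tA$ is Lipschitz and $\tau$-admissible, and in the weak case its graph is closed and convex. The point $0$ solves (1) and $F(0)=\{0\}$. But $\xi$ is negative on $F(t)$ for every $t>0$, so $F(t)\cap C=\emptyset$. Thus (c) fails. ■

*Remark 4.1.* If (a) fails and $\operatorname{int}C\ne\emptyset$, we can choose $v+\rho B\subset-\operatorname{int}C$. Then $F(t)\subset-\operatorname{int}C$ for all $t>0$, so $(0,0)$ is not even a point w-minimizer.

The key step in [9] is its Proposition 4.1. It passes from (1) to the scalar system
$$\varphi_\xi'(x,x^0-x)\le0,\qquad x\in K,\ \xi\in C',\tag{9}$$
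where the prime denotes the lower Dini derivative. We can now say exactly when this passage survives the loss of weak compactness.

**Corollary 4.1.** *The cone $C$ is weakly fully regular if and only if (1) implies (9) for every svf with closed bounded convex values whose scalarizations $t\mapsto\varphi_\xi(x_t)$, $\xi\in C'$, $x\in K$, are l.s.c.*

*Proof.* If $C$ is weakly fully regular, Theorem 2.2(b) shows that each function $t\mapsto\varphi_\xi(x_t)$ is nondecreasing, which gives (9). Otherwise take $F$ and $\xi$ from the preceding proof. Then $\varphi_\xi(t)=-kt$ with $k>0$, and $\varphi_\xi'(t,-t)=kt>0$ for $t>0$. ■

## 5. Application to Set a-Minimizers

We now ask when the closure in Theorem 2.2(b) can be removed. Fix $e\notin-C$ and $\xi\in C'$ with $\langle\xi,e\rangle=1$. Put $D=C\cap B$ and
$$g(c)=\max\{u\in\mathbb R\mid c-ue\in C\},\qquad c\in D.$$
The maximum exists, and $0\le g(c)\le\|\xi\|$.

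We use James' theorem [15]: a nonempty closed bounded convex subset of a Banach space is weakly compact if every continuous linear functional attains its supremum on it. The next lemma is an instance of the nonlinear versions of that theorem, see [20]. We derive it by the homogenization device used by Delbaen [13].

**Lemma 5.1.** *If $D$ is not weakly compact, there is a continuous affine function $\psi$ on $Y$ such that $\psi>g$ on $D$ and $\inf_D(\psi-g)=0$.*

*Proof.* Let $R=\|\xi\|+1$ and $k=R-g$, so that $1\le k\le R$ on $D$. Let $Q$ be the closed convex hull in $Y\times\mathbb R$ of the origin and the points $(c,1)/k(c)$, $c\in D$. The projection of $RQ$ to $Y$ contains $D$, so $Q$ is not weakly compact.

By James' theorem, some $(f,b)\in Y^*\times\mathbb R$ does not attain its supremum $m$ on $Q$. Since $0\in Q$, we have $m>0$. Thus $(f+b)/k<m$ on $D$, and the supremum of $(f+b)/k$ on $D$ is $m$. Put $\psi=R-(f+b)/m$. Then
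$$\psi-g=k\Big(1-\frac{f+b}{mk}\Big)$$
is positive on $D$ and has infimum $0$. ■

**Proposition 5.1.** *If $D$ is not weakly compact, there is a Lipschitz svf $F:[0,1]\rightsquigarrow Y$ with closed bounded convex graph such that $x^0=0$ solves (1) and*
$$0\in F(1),\qquad0\notin F(t)+C\quad\text{for all }t<1.\tag{10}$$

*Proof.* With $\psi$ from Lemma 5.1, put $A=\{\psi(c)e-c\mid c\in D\}$. This set is bounded and convex. It is also closed: if $\psi(c_n)e-c_n$ converges, then $(c_n)$ converges along any subsequence on which $\psi(c_n)$ converges. Define
$$F(t)=\{\lambda a+we\mid a\in A,\ \ \lambda,\sigma\ge0,\ \ \lambda+\sigma=1-t,\ \ \sigma^2\le w\le1\}.$$

The graph is bounded. It is convex because the pairs $(\lambda,\lambda a)$ and $(\sigma,w)$ range over convex sets. To check closedness, take a convergent sequence in the graph and pass to a subsequence on which $\lambda_n,\sigma_n,w_n$ converge. If $\lim\lambda_n>0$, then $a_n$ converges in $A$. Otherwise $\lambda_na_n\to0$. In either case the limit is in the graph.

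When $t$ decreases we can increase $\lambda$, and when $t$ increases we can decrease $\lambda$ and $\sigma$, keeping $a$ and $w$ fixed. Hence $F$ is Lipschitz with constant $\sup_{a\in A}\|a\|$.

To verify (1), let $t>0$ and $y=\lambda a+we\in F(t)$, with $\sigma$ as in the definition. Below, $h>0$ is small.

*Case $w>\sigma^2$.* Replacing $\sigma$ by $\sigma+h$ shows that $y\in F(t-h)$. So $0\in F'(t,y;-1)$.

*Case $w=\sigma=0$.* Replacing $(\sigma,w)$ by $(h,h^2)$ shows that $y+h^2e\in F(t-h)$. Again $0\in F'(t,y;-1)$.

*Case $w=\sigma^2>0$.* Choose $c\in D$ with $u:=\psi(c)-g(c)\in(0,\sigma)$, and put $a'=\psi(c)e-c$. Then
$$a'-ue=-(c-g(c)e)\in-C.$$
Replace $(\sigma,\lambda,a,w)$ by
$$\Big(\sigma-h,\ \ \lambda+2h,\ \ \frac{\lambda a+2ha'}{\lambda+2h},\ \ w-2hu\Big).$$
This is allowed, since $(\sigma-h)^2\le\sigma^2-2hu$ for $h\le2(\sigma-u)$. We obtain $y+2h(a'-ue)\in F(t-h)$, so $2(a'-ue)\in F'(t,y;-1)\cap(-C)$.

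It remains to prove (10). Clearly $0\in F(1)$. Suppose that $t<1$ and $\lambda a+we\in F(t)\cap(-C)$, where $a=\psi(c)e-c$. If $\lambda>0$, then $c-(\psi(c)+w/\lambda)e\in C$, which contradicts $\psi(c)>g(c)$. If $\lambda=0$, then $w\ge(1-t)^2>0$, which contradicts $e\notin-C$. ■

**Proposition 5.2.** *If $D$ is not norm compact, there is a Lipschitz svf $F:[0,1]\rightsquigarrow Y$ with closed bounded values such that $x^0=0$ solves (1) and (10) holds.*

*Proof.* Take $d_n\in D$ with no convergent subsequence, and put $c_n=d_n-g(d_n)e\in C$. The sequence $(c_n)$ is bounded and has no convergent subsequence. Moreover $c_n-ue\notin C$ for all $u>0$. Define
$$y_n(s)=\frac e{n^2}-\max\Big\{s-\frac1n,\,0\Big\}c_n,\qquad F(t)=\operatorname{cl}\{y_n(1-t)\mid n\in\mathbb N\}.$$
The curves $y_n$ are uniformly bounded on $[0,1]$ and have a common Lipschitz constant. So $F$ is Lipschitz with closed bounded values.

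For $t<1$ the sequence $(y_n(1-t))$ has no convergent subsequence, and the closure adds nothing. For $t=1$ it adds only the point $0$.

The right derivative of $y_n$ is $0$ or $-c_n$, which gives (1) at each point $y_n(1-t)$. At the remaining point $0\in F(1)$, we have $y_n(1/n)\in F(1-1/n)$ and $ny_n(1/n)=e/n\to0$. So (1) holds there too.

Finally, $y_n(s)\notin-C$ for all $n$ and $s$. For $s\le1/n$ this follows from $e\notin-C$, and for $s>1/n$ from $c_n-ue\notin C$, $u>0$. This proves (10). ■

*Proof of Theorem 2.3.* Assume (a). A bounded decreasing sequence $(z_n)$ lies in $z_1-RD$ for some $R>0$, so $C$ is $\tau$-fully regular.

Next, $A+C$ is closed whenever $A$ is bounded and $\tau$-closed. Indeed, if $a_n+c_n\to y$ with $a_n\in A$ and $c_n\in C$, then $(c_n)$ is bounded and has a $\tau$-cluster point $c\in C$. The point $y-c$ is a $\tau$-cluster point of $(a_n)$, so it lies in $A$. Now (b) follows from Theorem 2.2(b).

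Clearly (b) implies (c). If (a) fails, use Proposition 5.1 for the weak topology and Proposition 5.2 for the norm topology. By (10), $F(1)\not\subset F(0)+C$, so (c) fails. ■

## 6. Banach Lattices and Other Image Spaces

A Banach lattice is a *KB-space* if every bounded increasing sequence of positive elements converges in norm. This holds if and only if it has no subspace isomorphic to $c_0$ [1, Theorem 4.60].

**Corollary 6.1.** *Let $Y\ne\{0\}$ be a Banach lattice and $C$ its positive cone.*

(i) *For either topology, the statements of Theorem 2.2 hold if and only if $Y$ has no subspace isomorphic to $c_0$.*

(ii) *For the weak topology, the statements of Theorem 2.3 hold if and only if $Y$ is reflexive.*

(iii) *For the norm topology, the statements of Theorem 2.3 hold if and only if $Y$ is finite-dimensional.*

*Proof.* Here $p(y)=\|y^+\|$, so $\|y\|\le2q(y)$. By Lemma 3.1, full regularity for either topology is equivalent to norm convergence of all bounded monotone sequences. This is the KB property, and (i) follows. Parts (ii) and (iii) follow from $D\subset B\subset D-D$, where $D=C\cap B$. ■

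Theorem 2.2 also applies, for both topologies, to every cone satisfying $\|c\|\le\langle\xi,c\rangle$ on $C$ for some $\xi\in Y^*$. Indeed, a bounded decreasing sequence then has absolutely summable increments. This covers the Bishop–Phelps cones in any Banach space.

By Corollary 6.1(i), convexity of the values plays no role for point a-minimizers in Banach lattices. For other orders it can be decisive, even in a Hilbert space.

*Example 6.1.* Let $Y=H^1(0,1)$ with the cone of nonnegative functions. Since $Y$ is reflexive, all conclusions of Theorem 2.1 hold for closed bounded convex values. Consider
$$z_n(s)=2^{-n}\big(3+\sin(2^n\pi s)\big).$$
This sequence is bounded, and it is decreasing because $z_{n+1}\le2^{1-n}\le z_n$. The derivatives $\pi\cos(2^n\pi s)$ are orthogonal in $L^2$ and have equal nonzero norms, so there is no norm cluster point. By Theorem 2.2, the conclusion on point a-minimizers fails for a Lipschitz svf with closed bounded values.

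The positive cone of $L^1(0,1)$ is norm fully regular but not reflexive, and that of $H^1(0,1)$ is reflexive but not norm fully regular. Hence the four classes of cones in the table of Sec. 1 are distinct.

The last two examples concern the standing assumptions. Boundedness of the values cannot be dropped even in the plane.

*Example 6.2.* Let $Y=\mathbb R^2$, $C=\mathbb R^2_+$ and
$$F(t)=\{y\mid y_2\ge\exp(y_1)-t\},\qquad t\in[0,1].$$
This svf is Lipschitz with closed convex graph. If $t>0$ and $y\in F(t)$, then $(\log(\exp(y_1)-h),\,y_2)\in F(t-h)$ for small $h>0$. Hence $0$ solves (1). However, $F(1)\not\subset F(0)=\operatorname{cl}(F(0)+C)$.

Theorem 2.1 is valid in all locally convex spaces. In that generality, no condition on a cone $C\ne Y$ can replace weak compactness of the values.

*Example 6.3.* Let $Y$ be the Fréchet space $(\ell^1)^{\mathbb N}$. Peck [19] proved that a product of a sequence of nonreflexive Banach spaces contains a nonempty closed bounded convex set $A$ on which no nonzero continuous linear functional attains its supremum. By separation, for each $a\in A$ the sets $(A-a)/h$, which increase as $h\to0^+$, have dense union in $Y$.

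Let $C\ne Y$ be any closed convex cone, take $v\notin C$, and put $F(t)=A+tv$ on $[0,1]$. All the functions $\varphi_\xi$ are affine. For $t>0$ and $y\in F(t)$ we have $F'(t,y;-1)=Y$, with limits taken in the topology of $Y$. So $0$ solves (1). Choosing $\xi\in C'$ with $\langle\xi,v\rangle<0$ gives $\varphi_\xi(1)<\varphi_\xi(0)$. Therefore $F(1)\not\subset\operatorname{cl}(F(0)+C)$.

## References

1. C. D. Aliprantis and O. Burkinshaw, *Positive Operators*, Springer, Dordrecht, 2006.
2. J.-P. Aubin and H. Frankowska, *Set-Valued Analysis*, Birkhäuser, Boston, 1990.
3. E. Bishop and R. R. Phelps, The support functionals of a convex set, *Proc. Sympos. Pure Math.* **7** (1963) 27–35.
4. H. Brézis and F. E. Browder, A general principle on ordered sets in nonlinear functional analysis, *Adv. Math.* **21** (1976) 355–364.
5. E. Casini, E. Miglierina, I. A. Polyrakis and F. Xanthos, Reflexive cones, *Positivity* **17** (2013) 911–933; arXiv:1201.4927.
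6. F. H. Clarke, Yu. S. Ledyaev and M. L. Radulescu, Approximate invariance and differential inclusions in Hilbert spaces, *J. Dynam. Control Systems* **3** (1997) 493–518.
7. G. P. Crespi, I. Ginchev and M. Rocca, Minty variational inequalities, increase along rays property and optimization, *J. Optim. Theory Appl.* **123** (2004) 479–496.
8. G. P. Crespi, I. Ginchev and M. Rocca, A note on Minty type vector variational inequalities, *RAIRO Oper. Res.* **39** (2005) 253–273.
9. G. P. Crespi, I. Ginchev and M. Rocca, Some remarks on set-valued Minty variational inequalities, *Vietnam J. Math.* **35** (2007) 81–106.
10. G. P. Crespi, A. H. Hamel and C. Schrage, A Minty variational principle for set optimization, *J. Math. Anal. Appl.* **423** (2015) 770–796; arXiv:1403.2898.
11. G. P. Crespi, M. Rocca and C. Schrage, Variational inequalities characterizing weak minimality in set optimization, *J. Optim. Theory Appl.* **166** (2015) 804–824; arXiv:1407.4292.
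12. G. P. Crespi and C. Schrage, Set-optimization meets variational inequalities, arXiv:1303.4212.
13. F. Delbaen, *Differentiability properties of utility functions*, In: Optimality and Risk – Modern Trends in Mathematical Finance, Springer, Berlin, 2009, pp. 39–48.
14. I. Ekeland, On the variational principle, *J. Math. Anal. Appl.* **47** (1974) 324–353.
15. R. C. James, Weakly compact sets, *Trans. Amer. Math. Soc.* **113** (1964) 129–140.
16. R. C. James, Weak compactness and reflexivity, *Israel J. Math.* **2** (1964) 101–119.
17. M. A. Krasnosel'skii, *Positive Solutions of Operator Equations*, Noordhoff, Groningen, 1964.
18. M. Lassonde, Characterization of the monotone polar of subdifferentials, arXiv:1307.1826.
19. N. T. Peck, Support points in locally convex spaces, *Duke Math. J.* **38** (1971) 271–278.
20. J. Saint Raymond, Weak compactness and variational characterization of the convexity, *Mediterr. J. Math.* **10** (2013) 927–940.
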